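# When can spot volatility be treated as observed? A square-root law for diffusion models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The log-price, its volatility and finitely many hidden factors are assumed to form a non-degenerate diffusion with unknown drift and unknown, locally Lipschitz diffusion matrix. A randomized correction of the Laplace estimator is constructed from $n$ equally spaced prices on a fixed interval. If $m\to\infty$ and $m=o(\sqrt n)$, its values at $m$ times have asymptotically, in total variation, the joint law of the true price and volatility. No estimator achieves this in all such models for a larger order of $m$. Conversely, $m\gg\sqrt n$ direct observations of price and volatility can be turned into a series contiguous to the $n$ prices. Hence, for uniformly regular families and dyadic sample sizes, $n$ prices and about $\sqrt n$ direct observations give the same minimax rates for every feature of the model. Under i.i.d. Gaussian microstructure noise, whose variance is taken as known in the converse, $\sqrt n$ is replaced by $n^{1/4}$.

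*JEL Classification:* C14, C58

*Keywords:* Spot volatility, Laplace estimator, Two-step inference, Comparison of experiments, Bernoulli factory, Microstructure noise

## 1. Introduction

Volatility is estimated from high-frequency prices largely so that it can then be used as data. This is the premise of realized volatility (Andersen et al., 2001) and of the Fourier method (Malliavin and Mancino, 2002). Curato et al. (2018) introduce a Laplace transform estimator of spot volatility and count the identification of stochastic volatility models among its purposes. They select its bandwidth in an unusual way: the distribution of the estimated path is matched to that of the latent path, as measured by the realized Laplace transform of Todorov and Tauchen (2012).

That criterion concerns only the occupation measure. Here we ask for agreement of the whole joint law. Can a model-free estimator produce a series that no test can distinguish from a sample of the true volatility, and how long can that series be?

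The available answers treat one second-step procedure at a time. Comte et al. (2010), Kanaya and Kristensen (2016) and Bandi and Renò (2018) give conditions under which the first-step error is negligible for particular estimators of the volatility dynamics. Where it is not negligible, corrections are derived for the problem at hand, such as integrated functionals (Jacod and Rosenbaum, 2013), leverage (Aït-Sahalia et al., 2013) or volatility of volatility (Vetter, 2015). Optimal rates are also found case by case, as in Hoffmann (2002).

The closest general results replace prices by volatility plus Gaussian error. Reiß (2011) proves an asymptotic equivalence of this kind for deterministic volatility, and Jacod et al. (2021) couple the errors of spot estimators with Gaussian variables. We are not aware of a comparison with *error-free* observation of stochastic volatility.

We give such a comparison for non-degenerate multi-factor diffusions with locally Lipschitz diffusion matrix, sampled regularly on a fixed interval. Leverage is allowed; jumps are not. Let $N=n$ without noise and $N=\sqrt n$ under i.i.d. Gaussian noise.

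1. If $m\to\infty$ and $m=o(\sqrt N)$, a single estimator tracks price and volatility at $m$ times and has asymptotically their joint law. Any procedure designed for a directly observed diffusion can then be applied to it without correction.
2. The condition $m=o(\sqrt N)$ is necessary.
3. If $m/\sqrt N\to\infty$, the direct sample can reproduce the prices up to contiguity. Minimax rates therefore transfer in both directions. Here sample sizes are dyadic, and the initial price, initial volatility and noise variance are known.

The construction rests on two facts. A slightly oversmoothed Laplace estimate fluctuates *less* than the volatility, and an independent Gaussian variable makes up the difference. The covariance of that variable is unknown, but the variable can be simulated without estimating it, by feeding unused data into a Bernoulli factory (Keane and O'Brien, 1994; Nacu and Peres, 2005).

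Estimates constrained to have the right distribution appear in other settings in Louis (1984) and Blau and Michaeli (2018). The use of contiguity to freeze coefficients is due to Mykland and Zhang (2009). Our feedback arguments are a form of the asymptotic coupling described by Hairer et al. (2011).

Section 2 describes the local law of the Laplace estimator. Section 3 defines the corrected estimator and gives the threshold. Section 4 contains the converse, and Section 5 concludes. Proofs are in Appendix A and auxiliary lemmas in Appendix B.

## 2. The local law of the Laplace estimator

Let $p$ be the log-price, $V=\sigma^2$ its volatility and $U$ a possibly empty vector of hidden factors. Put $Y=(p,V)$ and $Z=(p,V,U)\in\mathbb R^D$. Starting from a deterministic point,
$$dZ_t=b(t,Z_t)\,dt+c(t,Z_t)^{1/2}dW_t,\qquad 0\le t\le1. \tag{1}$$
With $\mathcal O_L=[-L,L]\times[1/L,L]\times[-L,L]^{D-2}$, we assume:

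**(H.1):** $c_{11}(t,z)=z_2$, $b$ is measurable, and for every $L$ there is $\Lambda$ such that, on $[0,1]\times\mathcal O_L$,
$$|b|\le\Lambda,\qquad \Lambda^{-1}I\le c\le\Lambda I,\qquad |c(t,z)-c(t',z')|\le\Lambda(|t-t'|^{1/2}+|z-z'|); \tag{2}$$

**(H.2):** the probability that $Z$ leaves $\mathcal O_L$ tends to $0$ as $L\to\infty$.

A family $\mathcal P$ of models with the same $D$ is *regular* if both assumptions hold uniformly over it. Any single model is a regular family. An example is the Heston model with the Feller condition and correlation in $(-1,1)$.

The data are
$$\widetilde p_i=p_{i/n}+\omega\epsilon_i,\qquad i=0,\dots,n,$$
where $\omega\ge0$ is fixed and the $\epsilon_i$ are i.i.d. standard normal, independent of $Z$. We set $N=n$ if $\omega=0$ and $N=\sqrt n$ if $\omega>0$.

Cut time into blocks $J_i=((i-1)\rho,i\rho]$, and attach to each block a crude estimate $\xi_i$ of $Y$. Without noise, take $\rho=1/n$ and
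$$\xi_i=\big(\widetilde p_i,\ n(\widetilde p_i-\widetilde p_{i-1})^2\big).$$
With noise, take $q=\lceil\sqrt n\rceil$ and $\rho=2q/n$, and pre-average as in Jacod et al. (2009):
$$\xi_i=\Big(\bar p',\ \frac3\rho\big\{(\bar p''-\bar p')^2-r^2/q\big\}\Big).$$
Here $\bar p'$ and $\bar p''$ are the means of the first and last $q$ observations in $J_i$, and $r$ is the difference of its first two observations. In both cases $\rho\asymp1/N$.

Consider three kernels supported on $[-1,1]$:
$$g_0(x)=1-|x|,\qquad g_1(x)=\cos\pi x,\qquad g_2(x)=\cos2\pi x.$$
For $A\ge4$ and $A\sqrt\rho\le h\le2A\sqrt\rho$, define
$$Y[g](t)=\sum_i g^{(i)}\xi_i+A^{-1}\sqrt h\,\mathsf n,\qquad g^{(i)}=\frac1h\int_{J_i}g\Big(\frac{u-t}h\Big)du, \tag{3}$$
where $\mathsf n$ is a fresh standard normal vector for each $g$ and $t$.

At the frequency $R=\pi n$, and without damping, the cross terms of the estimator of Curato et al. (2018, Eq. (8)) vanish. Without noise, the second coordinate of $Y[g_0]$ is therefore their estimator, apart from the averaging of the weights and the added Gaussian term.

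It is convenient to localize. Let $\mathcal M(\Lambda)$ be the class of models (1) with $D,\omega\le\Lambda$ that satisfy (2) on all of $\mathbb R^D$. Given a model $P$, compose its coefficients with a smooth coordinatewise truncation $\mathbb R^D\to\mathcal O_{3L}$ that has bounded derivatives and is the identity on $\mathcal O_{2L}$. The resulting model $P_L$ lies in some $\mathcal M(\Lambda)$. It has $c_{11}=e^{f(V)}$, with $f,f',f''$ bounded.

By uniqueness for the martingale problem (Stroock and Varadhan, 1979), $P$ and $P_L$ agree on paths that stay in $\mathcal O_L$. In models of $\mathcal M(\Lambda)$ we add $V-c_{11}$, evaluated at the start of the block, to the second coordinate of $\xi_i$. This convention changes nothing on those paths.

Write $\|P-Q\|=\sup_B|P(B)-Q(B)|$ and
$$d(P,Q)=\Big(\int|dP^{1/4}-dQ^{1/4}|^4\Big)^{1/4}.$$
Let $c_Y$ be the upper left $2\times2$ block of $c$, let $\Pi=\operatorname{diag}(0,1)$, and put $\tau=\rho/h^2\le A^{-2}$. The leading error in the second coordinate of $\xi_i$ has a variance $\Gamma$, specified in Appendix A. It is a quadratic polynomial in $c_{11}$ with bounded coefficients, equal to $2c_{11}^2$ without noise. Define
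$$\Theta=\frac7{30}c_Y-\frac23\tau\Gamma\Pi-A^{-2}I,\qquad \Psi^{(l)}=\frac{c_Y}{\pi^2l^2}+\tau\Gamma\Pi+A^{-2}I, \tag{4}$$
and $\Psi=\operatorname{diag}(\Psi^{(1)},\Psi^{(2)})$. We fix $A=A(\Lambda)$ so large that $\Theta\ge I/(10\Lambda)$ throughout $\mathcal M(\Lambda)$.

**Theorem 2.1.** *Consider a model in $\mathcal M(\Lambda)$ and an interval $[s,s+3h]\subset[0,1]$ with midpoint $t$. Condition on $Z_s$ and evaluate (4) at $(s,Z_s)$. There is $C$, depending only on $\Lambda$, such that:*

*(i) if $G\sim\mathcal N(0,\Theta)$ is drawn independently, then*
$$d\Big(\mathcal L\big(Y[g_0](t)+\sqrt h\,G,\ Z_{s+3h}\big),\ \mathcal L(Y_t,Z_{s+3h})\Big)\le C\sqrt h;$$

*(ii) the vector $F=h^{-1/2}(Y[g_1](t),Y[g_2](t))$ satisfies*
$$E\,d\big(\mathcal L(F\mid Z_{s+3h}),\ \mathcal N(0,\Psi)\big)^4\le Ch^2.$$

**Remark 2.2.** The first term of $\Theta$ is the variance removed by smoothing, and the other two are the variance added by estimation. Heuristically, the sum of squared increments of $m$ uncorrected estimates has a bias of order $mh$ and a standard error of order $m^{-1/2}$. The discrepancy should thus be visible once $m\gg N^{1/3}$. This observation only motivates the correction and is not used below.

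## 3. The corrected Laplace estimator

Part (i) of Theorem 2.1 says what to add to the estimate. Part (ii) supplies the means of generating it, because
$$\Theta=\frac{14\pi^2}{45}\big(\Psi^{(1)}-\Psi^{(2)}\big)-\frac29\big(4\Psi^{(2)}-\Psi^{(1)}\big)-\frac{I}{3A^2}. \tag{5}$$
Lemma B.4 gives an algorithm that reads i.i.d. $\mathcal N(0,\Psi)$ vectors, with $\Psi$ unknown, and returns a vector with law exactly $\mathcal N(0,\Theta)$. The number of vectors it reads is random and has bounded moments.

Given $m$ and $\Lambda$, put
$$K=\Big\lfloor\frac1{3Am\sqrt\rho}\Big\rfloor,\qquad \ell=3h=\frac1{mK}.$$
The *cells* are the intervals of length $\ell$ centred at $i\ell$, $1\le i<mK$. The *target cells* are centred at $t_j=j/m$ for $j<m$ and at $t_m=1-\ell$. All others are *reserve cells*, and each carries the vector $F$ of Theorem 2.1.

For $j=1,\dots,m$ in turn, run the algorithm. Answer each of its requests with the most recent unused reserve cell before $t_j$. Let $G_j$ be the output, or $0$ if the run cannot finish. The *corrected Laplace estimator* is
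$$\widehat Y_j=Y[g_0](t_j)+\sqrt h\,G_j. \tag{6}$$
It uses only prices observed before time $j/m+\ell$. Both coordinates are corrected, which preserves the leverage effect.

### 3.1. Asymptotic properties

**Theorem 3.1.** *Let $m\to\infty$ with $m/\sqrt N\to0$, and let $a_n\to\infty$. Compute (6) with $\Lambda=\Lambda_n\to\infty$ sufficiently slowly, at a rate depending only on these sequences. Then, for every regular family $\mathcal P$,*
$$\sup_{P\in\mathcal P}\big\|\mathcal L(\widehat Y_1,\dots,\widehat Y_m)-\mathcal L(Y_{1/m},Y_{2/m},\dots,Y_1)\big\|\to0 \tag{7}$$
*and*
$$\sup_{P\in\mathcal P}P\Big(\frac1m\sum_{j=1}^m|\widehat Y_j-Y_{j/m}|^2>a_nN^{-1/2}\Big)\to0. \tag{8}$$

**Remark 3.2** (Second-step inference). By (7), any statistic has the same limit law on the estimated sample as on the true one. Tests keep their asymptotic size and power, and confidence sets for features of the model keep their coverage. No smoothness of the statistic is required, and the model fitted in the second step may be misspecified.

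By (8), the estimates also follow the path. Up to an arbitrarily slowly growing factor, they do so at the usual optimal rates $n^{-1/4}$ and, under noise, $n^{-1/8}$ (see Mancino et al., 2022).

The threshold cannot be improved, even in a one-parameter family. For $0<\gamma<1$, let $P_\gamma$ be the model $\log V=\gamma W'$, $dp=\sqrt V\,dW''$, where $W'$ and $W''$ are independent Brownian motions.

**Theorem 3.3.** *Let $m\to\infty$ with $\limsup m/\sqrt N>0$. No sequence of randomized statistics $(\widehat V_j)_{j\le m}$ of the prices satisfies*
$$\big\|\mathcal L\big((\widehat V_j)_{j\le m}\big)-\mathcal L\big((V_{j/m})_{j\le m}\big)\big\|\to0$$
*under every $P_\gamma$.*

## 4. Comparison with direct observation of volatility

Reducing $n$ prices to about $\sqrt N$ pairs might seem to waste information. The next theorem shows that it loses nothing in terms of rates. Recall that $Q_n$ is *contiguous* to $Q_n'$ if $Q_n'(B_n)\to0$ implies $Q_n(B_n)\to0$. In this section $n$ and $m$ are powers of two, so that the grids are nested.

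**Theorem 4.1.** *Let $\omega$ be known and $m/\sqrt N\to\infty$. There are randomized maps $\mathsf S_n$, not depending on the model, with the following property. For every regular family $\mathcal P$ and every sequence $P_n\in\mathcal P$, the law of $\mathsf S_n(Y_0,Y_{1/m},\dots,Y_1)$ under $P_n$ is contiguous to the law of $(\widetilde p_0,\dots,\widetilde p_n)$ under $P_n$.*

Consider any non-negative loss that depends on a decision and on the model. Let $R_n^{\rm price}(\varepsilon)$ be the infimum of all $r$ for which some randomized rule based on the prices has $\sup_{\mathcal P}P(\text{loss}>r)\le\varepsilon$. Define $R_m^{\rm vol}(\varepsilon)$ in the same way for rules based on $(Y_{j/m})_{1\le j\le m}$.

**Corollary 4.2.** *Let $\mathcal P$ be a regular family with a common value of $Y_0$, and let $\omega$ be known. For every $\varepsilon>0$ there is $M$ such that, for every loss and all powers of two $n,m\ge M$,*
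$$R_n^{\rm price}(2\varepsilon)\le R_m^{\rm vol}(\varepsilon)\quad\text{if } m\le\sqrt N/M,$$
$$R_m^{\rm vol}(\varepsilon)\le R_n^{\rm price}(1/M)\quad\text{if } m\ge M\sqrt N.$$

**Remark 4.3** (Rates). Call $r_m$ the minimax rate if $R_m(\varepsilon)\asymp r_m$ for every small $\varepsilon$. For rates of the form $r_m=m^{-a}(\log m)^{a'}$, the direct problem has rate $r_m$ if and only if the price problem has rate $r_{\sqrt N}$.

Thus $m^{-1/2}$ becomes $n^{-1/4}$, the rate of Hoffmann (2002), and becomes $n^{-1/8}$ under noise. A nonparametric rate $m^{-s/(2s+1)}$ becomes $n^{-s/(4s+2)}$, or $n^{-s/(8s+4)}$ under noise. Upper and lower bounds both transfer.

**Remark 4.4.** Contiguity cannot be replaced by convergence in total variation in Theorem 4.1. Take $\omega=0$ and $\sqrt n\ll m\ll n$, and add the price drift $\pm\sin(2\pi mt)$ to $P_\gamma$. The two direct samples have the same law. The two price laws stay apart, because $\sum_i\sin(2\pi mi/n)(\widetilde p_i-\widetilde p_{i-1})$ has bounded variance and means tending to $\pm1/2$.

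## 5. Conclusions

In non-degenerate diffusion models, volatility can be treated as observed at $o(\sqrt n)$ equally spaced times, or $o(n^{1/4})$ times under Gaussian noise, and in general at no more. Samples of the critical order determine the minimax rates attainable from the prices.

The estimator is randomized, and the constants in the exact simulation step may be large, so no claim is made about its finite-sample performance. Jumps, degenerate factors, rough volatility and irregular sampling are not covered.

## Appendix A. Proofs

Constants $C$ may change from line to line and may depend on $\Lambda$. We write $\|\cdot\|_r$ for the $L^r$ norm of a random variable.

**Proof of Theorem 2.1.** In the second coordinate of $\xi_i$, drop the drift and freeze $c$ at $(s,Z_s)$. In the noisy case, also drop the efficient return contained in $r$. The result is a quadratic form in the Gaussian variables of the block, with mean $c_{11}(s,Z_s)+O(\rho)$. Let $\chi_i$ be this form minus its mean, and let $\Gamma=\operatorname{Var}\chi_i$.

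Freezing first at the start of the block and then at $s$, the Burkholder–Davis–Gundy inequality gives
$$\xi_i=Y_{(i-1)\rho}+(0,\chi_i)+\mu_i+r_i.$$
Here $\|r_i\|_4\le C\sqrt\rho$, and the $\mu_i$ are martingale differences with $\|\mu_i\|_4\le C\sqrt h$.

Put $\mathsf Z_x=h^{-1/2}c(s,Z_s)^{1/2}(W_{t+hx}-W_s)$, and let $\mathsf Y$ denote its first two coordinates. There are $O(h/\rho)$ nonzero weights, each $O(\rho/h)$. Hence
$$h^{-1/2}\Big(Y[g](t)-Y_s\int g\Big)=\int g(x)\mathsf Y_x\,dx+h^{-1/2}\sum_i g^{(i)}(0,\chi_i)+A^{-1}\mathsf n+O_{L^4}(\sqrt h). \tag{9}$$

All blocks involved lie in the first three quarters of the interval. By Lemma B.2, the normalized endpoint $h^{-1/2}(Z_{s+3h}-Z_s)$ can be replaced by $\mathsf Z_{3/2}$, jointly with the three statistics, at cost $C\sqrt h$ in $d$.

Given the path and the noise on the first three quarters, the resulting vector is Gaussian. Its covariance is non-degenerate, thanks to the vectors $\mathsf n$ and the last quarter of $W$. By (18) and convexity, the remainder in (9) can be dropped at the same cost.

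What remains is the sum of this independent Gaussian part and a vector in the first two Wiener chaoses. For the latter, the matrix $\mathcal T-E\mathcal T$ of Lemma B.3 is a sum over blocks of $O(h/\rho)$ independent centred terms, each $O_{L^4}(\rho/h)$. Its $L^4$ norm is at most $C\sqrt{\rho/h}\le C\sqrt h$. The joint law is therefore within $C\sqrt h$ of a centred Gaussian law, whose covariance we now compute.

For any two of the kernels,
$$h^{-1}\sum_i g^{(i)}\tilde g^{(i)}=\tau\int g\tilde g+O(h).$$
The $\chi_i$ are uncorrelated with $\mathsf Z$. The covariance of $\int g\mathsf Y$ with $\mathsf Z_{3/2}$ is $\int g(x)(x+\frac32)dx$ times the first two rows of $c$. This factor is $0$ for $g_1$ and $g_2$. For $g_0$ it is $3/2$, as it is for $\mathsf Y_0$.

For $l=1,2$, integration by parts gives $\int g_l\mathsf Y=-(\pi l)^{-1}\int_{-1}^1\sin(\pi lx)\,d\mathsf Y_x$. So in the Gaussian approximation $F$ has covariance $\Psi$ and is independent of the endpoint. Part (ii) follows from (17).

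Next, $\int g_0^2=2/3$ and
$$\iint g_0(x)g_0(y)\big(x\wedge y+\tfrac32\big)dx\,dy=\frac32-\frac12\iint g_0(x)g_0(y)|x-y|\,dx\,dy=\frac32-\frac7{30}.$$
Adding $G$ thus brings the covariance of (9) for $g_0$ to $\frac32c_Y$, which is that of $\mathsf Y_0$. After normalization, the first law in (i) is within $C\sqrt h$ of $\mathcal L(\mathsf Y_0,\mathsf Z_{3/2})$. So is the second, by the last statement of Lemma B.2. □

**Proof of Theorem 3.1.** First fix $\Lambda$ and a model in $\mathcal M(\Lambda)$.

To generate $\mathcal N(0,\Theta)$, apply Lemma B.4(i) with $\mu=\mathcal N(0,2\Lambda I)$ and exponent $\frac12x^\top(\Theta^{-1}-I/(2\Lambda))x$. The entries of $\Theta^{-1}$ are admissible by (5), and the other conditions hold because $I/(10\Lambda)\le\Theta\le\Lambda I$. The number of requests has a bounded twelfth moment.

Let $\mathbf Z$ be the values of $Z$ at the cell endpoints. By the Markov property, variables belonging to different cells are independent given $\mathbf Z$. Theorem 2.1(ii) and Lemma B.5 then allow us to replace the $G_j$ by conditionally independent $\mathcal N(0,\Theta)$ vectors, with $\Theta$ evaluated at the start of the $j$th target cell. The cost in total variation is $CK^{-1/3}$, jointly with $\mathbf Z$ and all the $Y[g_0](t_j)$.

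After this replacement, both $(\widehat Y_j)_j$ and $(Y_{t_j})_j$ have independent coordinates given $\mathbf Z$. By Theorem 2.1(i), the expected sum of the squared Hellinger distances between their conditional laws is at most $Cmh\le C/K$. Lemma B.1(i) bounds the total variation distance by $CK^{-1/3}$.

It remains to replace $Y_{1-\ell}$ by $Y_1$. Given the path up to $1-1/m$, Lemma B.2 shows that they are within $Cm^{-1/2}$ of Gaussian laws with the same mean and covariance ratio $1-1/K$. Altogether, the distance in (7) is at most
$$C_\Lambda\big\{(m/\sqrt N)^{1/3}+m^{-1/2}\big\}. \tag{10}$$

By (9), $E|Y[g_0](t_j)-Y_{j/m}|^2\le Ch$, and the replaced $G_j$ have bounded second moments. By Markov's inequality, the probability in (8) is at most $C_\Lambda/a_n$ plus (10).

Choose $\Lambda_n\to\infty$ so slowly that both bounds tend to zero. For a regular family and fixed $L$, all the models $P_L$ eventually belong to $\mathcal M(\Lambda_n)$. The upper limits in (7) and (8) are therefore at most $2\sup_{\mathcal P}P(Z\text{ leaves }\mathcal O_L)$. Let $L\to\infty$. □

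**Proof of Theorem 3.3.** Pass to a subsequence with $m\ge\varepsilon_0\sqrt N$, and put $\gamma'=\gamma(1+m^{-1/2})$. Under $P_\gamma$ and $P_{\gamma'}$, the $m$ increments of $\log V$ are i.i.d. normal with variance ratio $(1+m^{-1/2})^2$. The distance between the two volatility samples does not depend on $\gamma$, and it tends to a constant $\kappa>0$.

To compare the prices, let $x=\gamma W'$ and
$$dx'=\gamma'dW'-\varepsilon m(x'-x)\,dt,\qquad x_0'=0.$$
Then $x'-x$ is Gaussian with variance at most $\gamma^2/(2\varepsilon m^2)$, and $\sup|x'|\le3\sup|W'|$. By Girsanov's theorem, the relative entropy of $\mathcal L(x')$ with respect to $\mathcal L(\gamma'W')$ is at most $\varepsilon/4$.

Given $W'$, the squared total variation distance between data generated with volatilities $e^x$ and $e^{x'}$ is at most
$$CNe^{C\sup|W'|}\int_0^1(x_t-x_t')^2dt. \tag{11}$$
Without noise, this follows by summing the squared Hellinger distances of the independent Gaussian returns.

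With noise, let $dp'=e^{x'/2}dW''-\sqrt n\,\delta\,dt$, where $\delta=p'-p$ and $\delta_0=0$. Conditionally on $W'$,
$$E\delta_t^2=\int_0^te^{-2\sqrt n(t-u)}(e^{x_u'/2}-e^{x_u/2})^2du.$$
Write the data as $p'_{i/n}+(\omega\epsilon_i-\delta_{i/n})$. Their relative entropy with respect to data with volatility $e^{x'}$ is at most
$$\frac n2\int_0^1e^{-x_t'}E\delta_t^2\,dt+\frac1{2\omega^2}\sum_iE\delta_{i/n}^2,$$
and Pinsker's inequality gives (11).

Taking expectations, the price laws under $P_\gamma$ and $P_{\gamma'}$ are within $\sqrt\varepsilon+C\gamma/(\varepsilon_0\sqrt\varepsilon)$. Choose $\varepsilon$, and then $\gamma_0<1/4$, so that this is at most $\kappa/2$ for $\gamma\le2\gamma_0$.

Let $e_n(\gamma)$ be the distance in the theorem. The triangle inequality gives $e_n(\gamma)+e_n(\gamma')\ge\kappa/3$ on $[\gamma_0,2\gamma_0]$ for large $n$. Integrating over $\gamma$, dominated convergence shows that $e_n$ cannot tend to zero pointwise. □

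**Proof of Theorem 4.1.** Steps 1–4 treat $\omega=0$. By subsampling, assume $m\le n^{2/3}$. Choose a power of two $K\to\infty$ such that
$$w=2K/m,\qquad k=nw,\qquad \eta=w\sqrt n\to0.$$
Then $kw=\eta^2$ and $1/k\le\sqrt w$. Call the successive intervals of length $w$ *windows*. Until the end of Step 4 we work under $P_L$, with $L$ fixed.

*Step 1: the map.* Divide each window into $K$ reserve cells of length $\ell=2/m$. A cell starting at $s$ carries
$$F=\sqrt{m/2}\,(Y_s-2Y_{s+1/m}+Y_{s+2/m}).$$
By Lemma B.2 and (17), these vectors satisfy (19) with $\Psi=c_Y$.

For a window $[s,s+w]$, evaluate $c$ at $(s,Z_s)$ and put
$$\alpha=c_{12}/\sqrt{c_{11}},\qquad \gamma=\sqrt{c_{22}-\alpha^2},\qquad \zeta=(V_{s+w}-V_s)/\sqrt w.$$
Let $e_i,e_i'$, $i\le k$, be i.i.d. standard normal, and let $\bar e$ be the mean of the $e_i$. Set
$$e_i^\circ=e_i-\bar e,\qquad x_i=\frac{i-1}k,\qquad \mathsf W_i=k^{-1/2}\sum_{l\le i}e_l,\qquad B_i=\mathsf W_{i-1}-x_i\mathsf W_k,$$
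and define the primed versions from $e'$. Finally, put
$$\bar u_i=f'(V_s)\sqrt w\,(\zeta x_i+\alpha B_i+\gamma B_i'),\qquad \Phi=\sum_i\Big\{\frac12\bar u_i(e_i^{\circ2}-1)-\frac14\bar u_i^2\Big\}.$$

With $M(a)=k^{-1/2}\sum_ia_i(e_i^{\circ2}-1)$, let
$$S=M(x)^2+|M(B)|+|M(B')|+\max_i(B_i^2+B_i'^2),\qquad \widetilde\Phi=\Phi\,\mathbf 1_{\{S\le k\}}.$$
The job for this window draws $(e^\circ,e'^\circ)$ from its Gaussian law reweighted by $e^{\widetilde\Phi}$. It outputs the $k$ returns
$$(p_{s+w}-p_s)/k+e^{f(V_s)/2}e_i^\circ/\sqrt n. \tag{12}$$

As a function of $(\alpha,\gamma)$, $\widetilde\Phi$ is a quadratic polynomial whose coefficients are known and bounded by $C\eta(\zeta^2+S)\mathbf 1_{\{S\le k\}}$. We claim that, under the Gaussian law,
$$E\exp\big(C^{-1}S\,\mathbf 1_{\{S\le k\}}\big)\le C. \tag{13}$$
For $1\le y\le k$, the following bounds hold outside an event of probability $Ce^{-y/C}$:

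- $|\mathsf W_i|$ and $|\mathsf W_i'|$ are at most $\sqrt y$ for all $i$;
- $|k^{-1/2}\sum x_i(e_i^2-1)|\le\sqrt y$ and $k^{-1}\sum e_i^2\le2$;
- $|k^{-1/2}\sum\mathsf W_{i-1}(e_i^2-1)|\le y$, and likewise with $\mathsf W'$.

The first two are standard Gaussian and Bernstein bounds. For the third, stop the walk when it leaves $[-\sqrt y,\sqrt y]$ and use $Ee^{a(e_i^2-1)}\le e^{2a^2}$ for $|a|\le1/4$. On this event, replacing $e_i^\circ$ by $e_i$ changes $M(a)$ by at most $C|\mathsf W_k|\max_i|a_i|$. Hence $S\le Cy$, which proves (13).

The monomials in $(\alpha,\gamma)$ are admissible functions of $c_Y$. For small $\eta$, Lemma B.4(ii) and (13) carry out the job with a number of requests whose conditional $L^{12}$ norm is at most $Ce^{C\eta\zeta^2}$. Given the past at $s$, $\zeta$ is uniformly sub-Gaussian, so the moment condition of Lemma B.5 holds. Run the jobs in decreasing order of time. At cost $CK^{-1/3}$, the output may then be replaced by that of the ideal run, in which every draw is exact.

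The map $\mathsf S_n$ cumulates the returns (12) from $p_0$. It uses $f=\log$, which agrees with the localized $f$ on $\mathcal O_L$. Its algorithms are built for a bound $\Lambda_n\to\infty$, chosen so slowly that $\eta$ is small enough and the cost tends to zero. The law of the ideal output does not depend on $\Lambda_n$, so neither do the constants below.

*Step 2: one window.* Write $Z=(p,X)$, and put
$$\beta=c_{X1}/c_{11},\qquad \Xi=(c_{XX}-c_{X1}c_{1X}/c_{11})^{1/2}.$$
With these coefficients frozen at the start of the window, consider the $k$-step chain
$$\Delta_ip=\sqrt{c_{11}/n}\;e_i,\qquad \Delta_iX=\beta\,\Delta_ip+\Xi\,\mathbf e_i/\sqrt n,$$
where the $\mathbf e_i$ are independent standard normal vectors. Under $Q^0$ the $e_i$ are standard normal. Under $Q^1$, $e_i$ is conditionally $\mathcal N(0,e^{u_i})$, where $u_i=f(V_{i-1})-f(V_0)$.

Take $e_i'=(\Xi\mathbf e_i)_1/\gamma$. Then $\bar u_i=f'(V_0)(V_{i-1}-V_0)$. Under $Q^0$, $(e^\circ,e'^\circ)$ is independent of the endpoint of the chain. The ideal job therefore draws the returns from their conditional law, given the endpoint, under the measure $\widetilde Q=e^{\widetilde\Phi}Q^0$.

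The log-likelihood ratio is
$$\log\frac{dQ^1}{dQ^0}=\frac12\sum_i\{e_i^2(1-e^{-u_i})-u_i\}=\Phi+R.$$
By Taylor's formula,
$$R=\frac12\sum_i\Big(u_i-\bar u_i-\frac{u_i^2}2\Big)(e_i^2-1)+\bar e\sum_i\bar u_ie_i-\frac{\bar e^2}2\sum_i\bar u_i+O\Big(\sum_i|V_{i-1}-V_0|^3(1+e_i^2)\Big).$$
Under both laws, $V_i-V_0$ is $O(\sqrt w)$ in every $L^r$, and $e_i^2-1$ has conditional mean $O(|u_i|)$. By Burkholder's inequality, the four terms have $L^r$ norms of order
$$\sqrt k\,w+kw^{3/2},\qquad \sqrt w,\qquad \sqrt w,\qquad kw^{3/2}.$$
Since $kw\le1$, we get $\|R\|_r\le C_r\sqrt w$ under both laws. The decomposition used for (13) similarly gives $\|S\|_r\le C_r$ under both.

Thus $\mathcal E=\{S>k\}\cup\{|R|>1\}$ has probability at most $Cw^4$ under both laws. Also $E^0e^{2\widetilde\Phi}\le C$, by (13). The Cauchy–Schwarz inequality gives
$$d(\widetilde Q,Q^1)^4\le CE^0[e^{\widetilde\Phi}R^4]+\widetilde Q(\mathcal E)+Q^1(\mathcal E)\le Cw^2.$$

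Let $Q^2$ have the endpoint law of $Q^0$ and, given the endpoint, the conditional law of $\widetilde Q$. Then $d(Q^2,\widetilde Q)$ equals the distance between the endpoint laws of $Q^0$ and $\widetilde Q$. By Lemma B.2, applied with coefficients constant on each step, the endpoint laws of $Q^0$ and $Q^1$ are within $C\sqrt w$. The triangle inequality gives
$$d(Q^2,Q^1)\le C\sqrt w. \tag{14}$$

*Step 3: removing the freezing.* Let $(p,X^1)$ be the chain obtained by concatenating the laws $Q^1$ over all windows. On the same space, define $X^2$ by $X_0^2=X_0^1$ and
$$\Delta_iX^2=\beta\,\Delta_ip+\Xi\,\mathbf e_i/\sqrt n-\delta_{i-1}/\sqrt n,\qquad \delta=X^2-X^1,$$
where $\beta$ and $\Xi$ are now evaluated at $((i-1)/n,p_{i-1},X^2_{i-1})$. By (2),
$$E|\delta_i|^2\le(1-n^{-1/2})^2E|\delta_{i-1}|^2+Cn^{-1}\big(E|\delta_{i-1}|^2+w\big),$$
and consequently
$$E|\delta_i|^2\le Cw/\sqrt n. \tag{15}$$

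Given the past, a step of $(p,X^2)$ is Gaussian. Its relative entropy with respect to a step of the Euler scheme for (1) with mesh $1/n$ is at most $C|\delta_{i-1}|^2$. By the chain rule and convexity, the relative entropy of the whole chain is at most $Cw\sqrt n=C\eta\to0$. By (15), the maximum of $|\delta|^2$ over window endpoints has expectation at most $C/\sqrt n$.

*Step 4: conclusion without noise.* Consider five laws for the price path together with the states at window endpoints:

- (a) the ideal output, with the true states;
- (b) the concatenation of the laws $Q^2$;
- (c) the concatenation of the laws $Q^1$;
- (d) the Euler scheme with mesh $1/n$;
- (e) the diffusion.

By Lemmas B.2 and B.1(ii), a sampled diffusion and its Euler scheme with the same mesh are mutually contiguous. Laws (a) and (b) arise by applying the same kernel to the diffusion and to the Euler scheme with mesh $w$. Hence (a) is contiguous to (b), and (d) is contiguous to (e). By (14) and Lemma B.1(ii), (b) is contiguous to (c). By Step 3, (c) and (d) merge in total variation after a uniformly vanishing displacement of the states.

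Suppose that $P_n(\text{prices}\in B_n)\to0$. Oscillations within windows vanish uniformly in probability, and $P_n$ agrees with $(P_n)_L$ on paths in $\mathcal O_L$. So under (e), the probability that the prices lie in $B_n$ and all states lie in $\mathcal O_{L-1}$ tends to zero. Going back through the list gives the same conclusion under (a), with $\mathcal O_{L-2}$. By Step 1,
$$\limsup_nP_n(\mathsf S_n\in B_n)\le\sup_{\mathcal P}P(Z\text{ leaves }\mathcal O_{L-2}).$$
Let $L\to\infty$.

*Step 5: noise.* Choose a power of two $n'\le n$ with $\sqrt n\ll n'\ll m^2$. Steps 1–4 produce a series contiguous to the noiseless prices at mesh $1/n'$. Contiguity is transitive and is preserved by kernels. It therefore suffices to pass from these noiseless prices to the noisy ones.

Take $w=2K/n'$, with $K\to\infty$ a power of two and $\eta=w\sqrt n\to0$, and put $k=nw$. Reserve cells now carry normalized second differences of $p$, so $\Psi=c_{11}$. The job for a window draws
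$$y_i=\sqrt{c_{11}w}\,B_{i+1}+\omega\epsilon_i,\qquad i\le k,$$
with fresh normal $\epsilon_i$ and $B_{k+1}=0$. It adds $y$ to the linear interpolation of $p$ across the window. Noise is added directly to $p_0$.

Relative to the case $c_{11}=0$, the log-density of $(B,y)$ is
$$\omega^{-2}\sum_i\Big(\sqrt{c_{11}w}\,B_{i+1}y_i-\frac12c_{11}wB_{i+1}^2\Big).$$
The coefficients of $\sqrt{c_{11}}$ and $c_{11}$ are bounded by $C\eta(\max_iB_i^2+\zeta'^2)$, where $\zeta'$ is standard normal under the reference law. Lemmas B.4(ii) and B.5 apply as in Step 1.

If the states at window endpoints follow the Euler scheme, the ideal output is exactly the noisy price of the concatenation of the laws $Q^0$. Repeat Step 3 with the feedback acting on all coordinates, $p$ included. Bound (15) is unchanged. Writing the observations in terms of the new price adds at most $\sum_iE|\delta_i|^2/(2\omega^2)\le C\eta$ to the relative entropy. Step 4 now applies, with the concatenation of the laws $Q^0$ in place of (b) and (c). □

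**Proof of Corollary 4.2.** Theorems 3.1 and 4.1 hold along subsequences. Suppose that one of the inequalities fails for arbitrarily large $M$, possibly with a different loss each time.

If it is the first, there are $n,m\to\infty$ with $m/\sqrt N\to0$, and thresholds $r$, such that some direct rule has error probability at most $\varepsilon$ while no price rule achieves $2\varepsilon$. Applying the direct rule to (6) contradicts (7).

If it is the second, then $m/\sqrt N\to\infty$, and some price rule has error probability at most $1/M\to0$ while no direct rule achieves $\varepsilon$. Applying the price rule to $\mathsf S_n$ contradicts Theorem 4.1. □

## Appendix B. Auxiliary lemmas

The function $d$ is a metric on finite measures. The map $x\mapsto(x^{1/4}-1)^4$ is convex, since its derivative is $(1-x^{-1/4})^3$. Hence $d^4$ is jointly convex and does not increase under Markov kernels.

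Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. For probability measures,
$$\|P-Q\|\le H\le2d,\qquad Q(dQ>16\,dP)\le16d^4. \tag{16}$$
For laws on a product space, comparison with the intermediate law $P_1\otimes Q_{2|1}$ gives
$$E_P\,d(P_{2|1},Q_{2|1})^4\le16\,d(P,Q)^4. \tag{17}$$
Along a path of densities $q_u$, the speed in $d$ is $\frac14\|\partial_u\log q_u\|_{L^4(q_u)}$. In particular, for covariances with eigenvalues bounded above and away from zero,
$$d\big(\mathcal N(a,\Sigma),\mathcal N(a',\Sigma')\big)\le C(|a-a'|+|\Sigma-\Sigma'|). \tag{18}$$

**Lemma B.1.** *Let $P$ and $Q$ be laws of sequences of length $J$, with successive conditional laws $P_i$ and $Q_i$.*

*(i) $\|P-Q\|\le3\big(E_P\sum_iH^2(P_i,Q_i)\big)^{1/3}$.*

*(ii) If $d(P_i,Q_i)\le CJ^{-1/2}$ for all $i$ and all histories, then $Q(B)\le C'(J^{-1}+\sqrt{P(B)})$ for every event $B$.*

**Proof.** (i) Let $x$ be the expectation; we may assume $0<x<1$. Put $\varepsilon=x^{2/3}$. Let $Q'$ follow $Q_i$ until the next step would take the cumulative sum of the $H^2$ above $\varepsilon$, and follow $P_i$ from then on.

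Backward induction on Hellinger affinities gives $H^2(P,Q')\le\varepsilon$. The switch has $P$-probability at most $x/\varepsilon$, and so $Q'$-probability at most $x/\varepsilon+\sqrt\varepsilon$. Thus $\|P-Q\|\le2\sqrt\varepsilon+x/\varepsilon$.

(ii) By (16), all one-step likelihood ratios are at most $16$ outside an event of $Q$-probability $O(1/J)$. Moreover,
$$\int_{\{dQ_i\le16dP_i\}}\frac{(dQ_i)^2}{dP_i}\le1+25H^2(P_i,Q_i)=1+O(1/J).$$
Outside that event, the full likelihood ratio therefore has a bounded second moment under $P$. Apply the Cauchy–Schwarz inequality. □

The next lemma iterates the freezing device of Fournier and Printems (2010).

**Lemma B.2.** *Let $M_t=\int_0^ta_u\,du+\int_0^t\Sigma_u\,dW_u$, with $\Sigma_0$ deterministic and $C^{-1}I\le\Sigma\Sigma^\top\le CI$. Suppose that*
$$\|a_u\|_4\le\varepsilon,\qquad \|\Sigma_v-\Sigma_u\|_4\le\varepsilon\sqrt{1-u}\qquad(0\le u\le v<1).$$
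*Then, for every $\mathcal F_{3/4}$-measurable $F$,*
$$d\big(\mathcal L(F,M_1),\mathcal L(F,\Sigma_0W_1)\big)\le C'\varepsilon.$$
*In particular, in $\mathcal M(\Lambda)$ and given $Z_s$, the law of $(Z_{s+\ell/2},Z_{s+\ell})$ is within $C\sqrt\ell$ of the law obtained with zero drift and $c$ frozen at $(s,Z_s)$.*

**Proof.** Put $s_j=1-2^{-j}$ and $M^{(1)}=\Sigma_0W_1$. For $j\ge2$, put $M^{(j)}=M_{s_j}+\Sigma_{s_j}(W_1-W_{s_j})$.

Given $\mathcal F_{s_{j+1}}$, both $M^{(j)}$ and $M^{(j+1)}$ are Gaussian. After multiplication by $2^{j/2}$, their means and covariances differ by $O_{L^4}(\varepsilon2^{-j/2})$. By (18) and convexity, their joint laws with $F$ are within $C\varepsilon2^{-j/2}$. These laws converge in $d$, and the limit is $\mathcal L(F,M_1)$ because $M^{(j)}\to M_1$ in probability. Summing over $j$ gives the first claim.

For the second, rescale time and apply the first claim to the second half-interval. Replace its frozen covariance by $c(s,Z_s)$, using (2) and (18). Then apply the first claim to the first half-interval. □

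**Lemma B.3.** *Let $F=F^{(1)}+F^{(2)}$ be a vector, with $F^{(j)}$ in the $j$th Wiener chaos. Put $\mathcal T_{ab}=\langle\nabla F_a,\nabla F_b^{(1)}+\frac12\nabla F_b^{(2)}\rangle$, where $\nabla$ is the Malliavin derivative. Let $G\sim\mathcal N(0,\operatorname{Cov}F)$, and let $\mathsf N$ be an independent centred Gaussian vector with covariance between $C^{-1}I$ and $CI$. Then*
$$d\big(\mathcal L(F+\mathsf N),\mathcal L(G+\mathsf N)\big)\le C'\|\mathcal T-E\mathcal T\|_4.$$

**Proof.** Gaussian integration by parts gives $E[F_b\phi(F)]=\sum_aE[\mathcal T_{ab}\partial_a\phi(F)]$ for smooth $\phi$ with bounded derivatives, and $E\mathcal T=\operatorname{Cov}F$ (Nourdin and Peccati, 2012, Chapter 2).

Take $G$ independent of $F$. Let $\varphi$ be the density of $\mathsf N$, and $q_u$ the density of $\sqrt uF+\sqrt{1-u}\,G+\mathsf N$. Differentiating and integrating by parts shows that $\partial_u\log q_u$ is the conditional expectation, given this sum, of
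$$\frac12\sum_{a,b}(\mathcal T-E\mathcal T)_{ab}\,\frac{\partial_{ab}\varphi}{\varphi}(\mathsf N).$$
Its $L^4$ norm is at most $C\|\mathcal T-E\mathcal T\|_4$. Integrate over $u\in[0,1]$. □

We use the following result of Nacu and Peres (2005, Theorem 2 and Proposition 21). Let $g$ be real analytic on a closed interval $I\subset(0,1)$, with values in $(0,1)$. From independent coins with unknown probability $x\in I$, one can toss a coin with probability exactly $g(x)$. The number of coins used has exponential tails, uniformly in $x$.

Let $\Psi$ range over a set of covariance matrices with eigenvalues bounded above and away from zero. A function of $\Psi$ is *admissible* if it is built from the entries of $\Psi$ in finitely many steps, using affine combinations, products, and reciprocals or square roots of functions bounded below by a positive constant.

**Lemma B.4.** *Let $\theta=\theta(\Psi)$ be a vector of admissible functions, $\mu$ a known probability measure and $T$ a known vector-valued function. An algorithm may read i.i.d. $\mathcal N(0,\Psi)$ inputs and use its own randomness. Let $\nu$ be the number of inputs it reads.*

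*(i) Suppose that $\theta\cdot T\ge\varepsilon|T|_1$ everywhere and for all $\Psi$, with $\varepsilon>0$. Then some algorithm not depending on $\Psi$ draws exactly from the probability measure $a^{-1}e^{-\theta\cdot T}\mu$, and*
$$\|\nu\|_{12}\le Ca^{-1}\big(1+\|T\|_{L^{12}(\mu)}\big).$$

*(ii) Without this condition, some such algorithm draws exactly from the law proportional to $e^{\theta\cdot T}\mu$, with $\|\nu\|_{12}\le C\int e^{C|T|_1}d\mu$, provided the integral is finite.*

*The constants do not depend on $\Psi$, $\mu$ or $T$.*

**Proof.** Call a bounded function $\vartheta(\Psi)$ *simulable* if, for all small $\delta>0$, a coin with probability $\frac12+\delta\vartheta$ can be tossed using a number of inputs with uniformly bounded moments of each order.

Affine combinations of simulable functions are simulable, by mixing and reversing coins. By the theorem of Nacu and Peres, so is $g(\vartheta)$ when $g$ is analytic on a compact interval containing the range of $\vartheta$. Moments remain bounded under composition because, for i.i.d. costs $\nu_j$ and a stopping time $\sigma$,
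$$\Big\|\sum_{j\le\sigma}\nu_j\Big\|_r\le\|\nu_1\|_r\sum_jP(\sigma\ge j)^{1/r}.$$
Products follow by polarization.

Given an input $F$, a coin with conditional probability $e^{-(u\cdot F)^2/2}$ has probability $(1+u^\top\Psi u)^{-1/2}$. So $u^\top\Psi u$ is simulable, and hence so are the entries of $\Psi$ and all admissible functions.

(i) Let $M$ bound the $|\theta_l|$. Draw a proposal from $\mu$, and accept it at once if $T=0$. Otherwise, choose $l$ with probability $|T_l|/|T|_1$, toss the coin of $\theta_l$, and reverse it if $T_l<0$. This gives a coin with probability $\frac12+\delta y$, where $y=\theta\cdot T/|T|_1\in[\varepsilon,M]$. A fixed affine map turns such coins into a coin with probability $y/(2M)$.

Toss a Poisson number of the latter coins, with mean $2M|T|_1$, and accept if all fail. This is the Poisson coin of Beskos et al. (2006), and its acceptance probability is $e^{-\theta\cdot T}$. Repeating until acceptance gives the required law. The number of trials is geometric with mean $1/a$, so the displayed inequality gives the bound.

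(ii) Apply (i) with proposal proportional to $e^{(M+1)|T|_1}\mu$ and exponent $(M+1)|T|_1-\theta\cdot T$. The bound follows from Jensen's inequality. □

The last lemma justifies feeding these algorithms with data. Its setting is as follows.

- The model lies in $\mathcal M(\Lambda)$. Time is divided into cells, and $\mathbf Z$ denotes the states at their endpoints. Variables attached to different cells are independent given $\mathbf Z$.
- Each reserve cell $[s_i,s_i+\ell]$ carries a vector $F_i$ with
$$E\,d\big(\mathcal L(F_i\mid\mathbf Z),\ \mathcal N(0,\Psi(s_i,Z_{s_i}))\big)^4\le C\ell^2, \tag{19}$$
where $\Psi$ satisfies bounds like those on $c$ in (2).
- The reserve cells are listed in increasing or in decreasing order of time. They form $J\le1/(K\ell)$ consecutive groups, each containing between $K/2$ and $K$ cells.
- Job $j$ is a randomized algorithm, possibly depending on $\mathbf Z$. Its reference time $s^{(j)}$ is a cell endpoint. For every $r$, it lies within $Cr\ell$ of the $r$th reserve cell counted backwards from the end of group $j$.

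In the *real run*, the jobs are executed in order. Each request of job $j$ receives the last unused $F_i$ in groups $1,\dots,j$, and a job that cannot finish returns $0$. In the *ideal run*, job $j$ receives fresh $\mathcal N(0,\Psi(s^{(j)},Z_{s^{(j)}}))$ vectors and makes $\nu_j$ requests.

**Lemma B.5.** *Suppose that the $\nu_j$, taken in order of time, have bounded twelfth moments conditionally on their predecessors. Then the outputs of the two runs are within $CK^{-1/3}$ in total variation, jointly with $\mathbf Z$ and the variables of the non-reserve cells.*

**Proof.** We may assume that $K$ is large. In the ideal run, mark cells as used by the same rule as in the real run.

If job $j$ reaches the $r$th cell counted backwards, then all these $r$ cells have been used by the last $1+\lfloor2r/K\rfloor$ jobs up to $j$. For $r$ larger than a constant, the conditional means of their numbers of requests sum to at most $r/2$. By Burkholder's and Markov's inequalities, this event has probability at most $Cr^{-6}$. In the same way, the probability that some job exhausts its supply is at most $\sum_jC(jK)^{-6}\le CK^{-6}$.

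Condition on $\mathbf Z$, the non-reserve variables and the internal randomness of the jobs, and compare the sequences of inputs up to exhaustion. Each cell is read at most once, so in the real run its input has conditional law $\mathcal L(F_i\mid\mathbf Z)$.

For job $j$ and the $r$th cell, (16), (18) and (19) show that the squared Hellinger distance between the real and ideal input laws has $L^2$ norm at most $Cr\ell$. By the Cauchy–Schwarz inequality, the expected sum of these distances in the ideal run is at most
$$\sum_{j\le J}\sum_{r\ge1}Cr^{-3}\,r\ell\le CJ\ell\le C/K.$$
Lemma B.1(i) and Jensen's inequality complete the proof. □

## References

Aït-Sahalia, Y., Fan, J., Li, Y., 2013. The leverage effect puzzle: disentangling sources of bias at high frequency. J. Financ. Econ. 109, 224–249.

Andersen, T.G., Bollerslev, T., Diebold, F.X., Labys, P., 2001. The distribution of realized exchange rate volatility. J. Am. Stat. Assoc. 96, 42–55.

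Bandi, F.M., Renò, R., 2018. Nonparametric stochastic volatility. Econom. Theory 34, 1207–1255.

Beskos, A., Papaspiliopoulos, O., Roberts, G.O., 2006. Retrospective exact simulation of diffusion sample paths with applications. Bernoulli 12, 1077–1098.

Blau, Y., Michaeli, T., 2018. The perception-distortion tradeoff. In: Proc. IEEE Conf. Computer Vision and Pattern Recognition, pp. 6228–6237.

Comte, F., Genon-Catalot, V., Rozenholc, Y., 2010. Nonparametric estimation for a stochastic volatility model. Financ. Stoch. 14, 49–80.

Curato, I.V., Mancino, M.E., Recchioni, M.C., 2018. Spot volatility estimation using the Laplace transform. Econom. Stat. 6, 22–43.

Fournier, N., Printems, J., 2010. Absolute continuity for some one-dimensional processes. Bernoulli 16, 343–360.

Hairer, M., Mattingly, J.C., Scheutzow, M., 2011. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. Probab. Theory Relat. Fields 149, 223–259.

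Hoffmann, M., 2002. Rate of convergence for parametric estimation in a stochastic volatility model. Stoch. Process. Appl. 97, 147–170.

Jacod, J., Li, J., Liao, Z., 2021. Volatility coupling. Ann. Stat. 49, 1982–1998.

Jacod, J., Li, Y., Mykland, P.A., Podolskij, M., Vetter, M., 2009. Microstructure noise in the continuous case: the pre-averaging approach. Stoch. Process. Appl. 119, 2249–2276.

Jacod, J., Rosenbaum, M., 2013. Quarticity and other functionals of volatility: efficient estimation. Ann. Stat. 41, 1462–1484.

Kanaya, S., Kristensen, D., 2016. Estimation of stochastic volatility models by nonparametric filtering. Econom. Theory 32, 861–916.

Keane, M.S., O'Brien, G.L., 1994. A Bernoulli factory. ACM Trans. Model. Comput. Simul. 4, 213–219.

Louis, T.A., 1984. Estimating a population of parameter values using Bayes and empirical Bayes methods. J. Am. Stat. Assoc. 79, 393–398.

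Malliavin, P., Mancino, M.E., 2002. Fourier series method for measurement of multivariate volatilities. Financ. Stoch. 6, 49–61.

Mancino, M.E., Mariotti, T., Toscano, G., 2022. Asymptotic normality for the Fourier spot volatility estimator in the presence of microstructure noise. arXiv:2209.08967.

Mykland, P.A., Zhang, L., 2009. Inference for continuous semimartingales observed at high frequency. Econometrica 77, 1403–1445.

Nacu, Ş., Peres, Y., 2005. Fast simulation of new coins from old. Ann. Appl. Probab. 15, 93–115.

Nourdin, I., Peccati, G., 2012. Normal Approximations with Malliavin Calculus. Cambridge University Press.

Reiß, M., 2011. Asymptotic equivalence for inference on the volatility from noisy observations. Ann. Stat. 39, 772–802.

Stroock, D.W., Varadhan, S.R.S., 1979. Multidimensional Diffusion Processes. Springer.

Todorov, V., Tauchen, G., 2012. The realized Laplace transform of volatility. Econometrica 80, 1105–1127.

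Vetter, M., 2015. Estimation of integrated volatility of volatility with applications to goodness-of-fit testing. Bernoulli 21, 2393–2418.
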